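# The Exact Cost of Confidence in Noisy Optimization of a Brownian Motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many noisy adaptive queries are needed, on the path actually drawn, to find an $\epsilon$-optimal point of a Brownian motion $W$ with error probability $\delta$. As $\delta\to0$, uniformly in $\epsilon\le1$, the answer is
$$(1+o(1))\,\sigma^2\ln^2(1/\delta)\int_0^1(\max W-W_x+\epsilon)^{-4}\,dx,$$
where $\sigma^2$ is the noise variance. For fixed $\epsilon$, Kushner's sampling rule of 1964 attains this cost. As $\epsilon\to0$, the normalized cost has a limit law whose moments are given by Riemann's $\xi$ function. With a fixed budget $T$ and $1\ll\lambda\ll T^{3/8}$, the smallest probability that the simple regret exceeds $\lambda\sigma/\sqrt T$ is $\exp(-(\frac32+o(1))(\pi\lambda)^{2/3})$.

## I. Introduction

Brownian motion (BM) is the original prior of Bayesian optimization. Kushner [2] proposed to maximize a noisy function by modelling it as a BM and always querying the point most likely to beat the estimated maximum by a margin. Wang, Tan and Scarlett [1] showed that after $T$ queries, the best expected simple regret in this model lies between $\Omega(\sigma/\sqrt{T\log T})$ and $O(\sigma\log T/\sqrt T)$.

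Such bounds average over paths, but a path that lingers near its maximum is much harder than one with a sharp peak. We ask: *what does it cost to be confident on a given path, and how is that cost distributed?* The answer involves
$$M=\max_{[0,1]}W,\qquad \Delta_x=M-W_x,\qquad H_\epsilon=\int_0^1\frac{dx}{(\epsilon+\Delta_x)^4}.$$

Here is the heuristic. With $\sigma^2\rho$ queries per unit length near $x$, the posterior variance is about $1/(2\sqrt\rho)$. A narrow spike reaching $M+\epsilon$ is then hidden there with probability about $\exp(-(\epsilon+\Delta_x)^2\sqrt\rho)$. Reducing this to $\delta$ everywhere takes $\sigma^2\ln^2(1/\delta)H_\epsilon$ queries.

### A. Related Work

Calvin and Žilinskas [3] analyzed uniform grids for noisy BM. For the noiseless problem see [4], [5], and for noiseless versions of Kushner's rule see [6]. The cost of finding the maximum of a simple random walk by exact probes is governed by $\int\Delta_x^{-1}dx$ [7], [8], which is the nearest precedent for our limit law.

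Integrals of inverse powers of the gap also govern certified Lipschitz optimization [9]. The closest result to ours is Zhao's [10]. It gives the order $\sigma^2\ln(1/\delta)\int(\epsilon+\Delta)^{-(d+2)}$ for noisy Lipschitz functions in dimension $d$, and an explicit constant for locally smooth functions when $\delta\to0$ before $\epsilon\to0$. In our problem the logarithm is squared, and the two limits can be taken jointly in any way.

For finitely many arms, exact constants appear in [11], [12], and errors averaged over a prior are treated in [13], [14]. Stopping rules for Bayesian optimization are given in [15], [16]. To our knowledge, no matching lower bound for such rules was known.

### B. Contributions

1. The pathwise cost is $(1+o(1))\sigma^2\ln^2(1/\delta)H_\epsilon$. No correct algorithm beats it by a constant factor with non-vanishing probability (Theorems 1(a) and 2(a)).
2. As $\epsilon,\delta\to0$, the smallest expected cost is $(\frac23+o(1))\sigma^2\epsilon^{-2}\ln^2(1/\delta)$. We also find all positive moments and the limit law (Corollary 1).
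3. With a fixed budget and $1\ll\ln(1/\delta)\ll T^{1/4}$, the smallest $(1-\delta)$-quantile of the simple regret is $(1+o(1))\frac{\sigma}{\pi\sqrt T}\left(\frac23\ln\frac1\delta\right)^{3/2}$ (Theorems 1(b) and 2(b)).
4. For fixed $\epsilon$, Kushner's rule is asymptotically optimal, including the constant (Theorem 3).

### C. Discussion of Existing Approaches

The lower bound in [1] compares two shifted copies of a path. Two fixed hypotheses can be separated with $O(\ln(1/\delta))$ queries, so a fixed pair cannot explain a squared logarithm. We instead prove a sharp lower bound on the posterior variance that holds for every design.

The elimination algorithm of [1] pays separately for the noise and for the fluctuations between queries. Its union bound also adds $\ln(1/\epsilon)$ to $\ln(1/\delta)$. We use a version of it only as a pilot stage of negligible cost.

### D. Paper Organization

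Section II gives the setup and the law of $H_\epsilon$. Sections III and IV contain the upper and lower bounds, Section V treats Kushner's rule, and Section VI concludes. Deferred proofs are in Section VII. The Appendix states the known results A1–A4 that we use.

## II. Problem Setup

A standard BM $W$ on $[0,1]$, with maximizer $x^*$, is drawn in advance. An algorithm selects $x_t$ using its past observations and an independent random seed. It observes $y_t=W_{x_t}+z_t$, where the $z_t$ are i.i.d. $\mathcal N(0,\sigma^2)$ and $\sigma>0$ is fixed and known. It stops at an almost surely finite time $\tau$ and returns $\hat x$.

A point $x$ is *$y$-optimal* if $\Delta_x\le y$. The algorithm is *$(\epsilon,\delta)$-correct* if $\mathbb P[\Delta_{\hat x}>\epsilon]\le\delta$, where the probability includes the draw of $W$. We consider two regimes.

- **Fixed confidence:** $\delta\to0$, and $\epsilon\in(0,1]$ depends on $\delta$ arbitrarily. We write $L=\ln(1/\delta)$.
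- **Fixed budget:** $\tau\le T$ and $\epsilon=\lambda\sigma/\sqrt T$, where $\lambda\to\infty$ and $\lambda=o(T^{3/8})$.

Let $\Sigma$ be the time at which a three-dimensional Bessel process started at $0$ hits $1$, and let $S$ be the sum of two independent copies of $\Sigma$. Let $H_{\epsilon,K}$ be the integral $H_\epsilon$ restricted to $\{x:\Delta_x\le K\epsilon\}$. The following is proved in Section VII.

**Proposition 1.**

(a) As $\epsilon\to0$, $\epsilon^2H_\epsilon$ converges in law to $S$.

(b) For all $\epsilon$ and $0\le\theta<\pi^2/2$, $\ \mathbb Ee^{\theta\epsilon^2H_\epsilon}\le\mathbb Ee^{\theta S}<\infty$.

(c) If $K$ is fixed, $u\to\infty$ and $u\epsilon^2\to0$, then eventually $\mathbb P[\epsilon^2H_{\epsilon,K}>u]\ge\frac12\exp(-\frac{\pi^2}2(1+1/K)^2u)$.

(d) $\mathbb E[H_\epsilon-H_{\epsilon,K}]\le4(K\epsilon)^{-2}$.

By (a), (b) and the monotonicity of $H_\epsilon$, the variables $\epsilon^2H_\epsilon$, $\epsilon\le1$, have bounded moments and are bounded away from zero in probability.

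Both of our bounds use a parameter $\Lambda$. Statements involving it hold for all sufficiently large $\Lambda$, uniformly in $\epsilon\le1$. Constants $c,C>0$ depend at most on $\sigma$. Set
$$\eta=\frac1{\ln\Lambda},\qquad \ell=2^{-\bar h}\in\Big(\frac{\epsilon^2}{2\sqrt\Lambda},\frac{\epsilon^2}{\sqrt\Lambda}\Big],\qquad\beta=\sqrt{\ell\Lambda},$$
with $\bar h$ an integer. Thus $\sqrt\ell\ll\eta\epsilon$ and $\epsilon/\eta^2\ll\beta$. The *grid* $\ell\mathbb Z\cap[0,1]$ divides the domain into closed *cells*. For an interval $I=[a,b]$, put $m_I=\max(W_a,W_b)$ and call $\max_IW-m_I$ its *overshoot*.

A random count $J$ is *sparse* if $\mathbb P[J\ge k]\le e^{-k\Lambda^{1/3}}$ for all integers $k\ge1$. A union bound over $k$-subsets gives the following criterion.

> (∗) Among at most $\Lambda^3$ conditionally independent events, each of conditional probability at most $e^{-\eta^2\sqrt\Lambda/2}$, the number that occur is sparse.

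## III. Upper Bounds

**Theorem 1.** (a) At fixed confidence, there are $(\epsilon,\delta)$-correct algorithms such that, for all $\gamma,s>0$,
$$\mathbb P[\tau>(1+\gamma)\sigma^2L^2H_\epsilon]\to0,\qquad\mathbb E\tau^s\le(1+o(1))\,\mathbb E(\sigma^2L^2H_\epsilon)^s.$$
(b) At fixed budget, there are algorithms with
$$\mathbb P[\Delta_{\hat x}>\epsilon]\le\exp\big(-(\tfrac32-o(1))(\pi\lambda)^{2/3}\big).$$

### A. Description of the Algorithm

Put $\Lambda_h=\Lambda+\bar h-h$ and $\beta_h=\sqrt{2^{-h}\Lambda_h}$. To *measure* a point to accuracy $\alpha$ is to average $\lceil2\sigma^2\Lambda/\alpha^2\rceil$ fresh queries there. The error then exceeds $\alpha$ with probability at most $2e^{-\Lambda}$.

**Algorithm 1.**

1. *Eliminate.* Start from $\mathcal I_0=\{[0,1]\}$. For $h=0,\dots,\bar h$:
   - If $|\mathcal I_h|>\Lambda_h^3$, abort and return $0$.
   - Average $\lceil\sigma^22^{h+1}\rceil$ fresh queries at each endpoint of the intervals in $\mathcal I_h$.
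   - Keep the intervals having an endpoint whose average is within $3\beta_h$ of the largest. Their halves form $\mathcal I_{h+1}$.

   Let $\mathcal K$ be the set of cells kept at level $\bar h$, with $\mathcal K=\emptyset$ after an abort.

2. *Estimate the gaps.* Measure all endpoints of cells in $\mathcal K$ to accuracy $\epsilon/\eta$. Call a cell *high* if one of its two estimates is within $\epsilon/\eta^2$ of the largest. Measure the endpoints of high cells again, to accuracy $\eta\epsilon$, and call them *candidates*. Let $\hat M$ be the largest estimate at a candidate, and $\hat m_I$ the larger of the latest estimates at the ends of $I$. Set
$$\hat g_I=\epsilon+(\hat M-\hat m_I)_+,\qquad\hat H=\ell\sum_{I\in\mathcal K}\hat g_I^{-4}.$$

3. *Search for spikes.* Choose $\hat L$ as specified in Section III-C. In each $I\in\mathcal K$, query $\lceil\sigma^2\ell\hat L^2\hat g_I^{-4}\rceil$ equally spaced interior points. Let $\hat\mu_I$ be the posterior mean on $I$ given these observations, computed as if the endpoint estimates were exact. *Flag* $I$ if $\max\hat\mu_I>\hat m_I+6\eta\hat g_I$.

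4. *Inspect.* Divide each flagged cell into $\lceil\Lambda\rceil$ equal pieces. Measure their endpoints to accuracy $\eta\epsilon$ and add them to the candidates. Return the candidate with the largest latest estimate.

### B. Auxiliary Lemmas

Lemmas 1–3 are proved in Section VII. The first extends the first-moment bound of [5] to all moments.

**Lemma 1.** Let $y\ge2^{-h/2}$ and $s\ge0$. Let $N_h(y,s)$ count the dyadic intervals of length $2^{-h}$ that contain a $y$-optimal point and on which $W$ oscillates by at least $s2^{-h/2}$. Then
$$\mathbb E\binom{N_h(y,s)}k\le\big(Cy^22^he^{-cs^2}\big)^k\qquad(k\ge1).$$
In particular, $N_h(y):=N_h(y,0)$ satisfies $\|N_h(y)\|_{\exp}\le Cy^22^h$ in the norm $\|X\|_{\exp}=\inf\{r>0:\mathbb Ee^{|X|/r}\le2\}$.

Call a cell *near* if it contains a $6\beta$-optimal point. Call it *rough* if it is near and $W$ oscillates on it by more than $\eta\epsilon$. Let $N$ and $J_1$ count the near and the rough cells. Lemma 1, with $s=0$ and $s=\eta\Lambda^{1/4}$, shows that
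$$\|N\|_{\exp}\le C\Lambda\quad\text{and}\quad J_1\text{ is sparse}.\tag1$$

**Lemma 2.** Let $I\subseteq[0,1]$ be an interval. Condition on the values of $W$ at its ends, and observe $W$ with noise at $n$ fixed points of $I$. Let $\mu$ be the posterior mean and $\bar v\le|I|/4$ the largest posterior variance on $I$.

(a) For every design, $\ n\ge\dfrac{\sigma^2|I|}{4\bar v^2}\Big(1-\dfrac{6\bar v}{|I|}\Big)$.

(b) For equal spacing $d=|I|/(n+1)$, $\ \bar v\le(\sigma\sqrt d+d)/2$.

(c) For $r\ge0$,
$$\mathbb P\big[\max_I(W-\mu)>\sqrt{|I|}+r\big]\le e^{-r^2/(2\bar v)},\qquad\mathbb P\big[\max_I\mu-m_I>\sqrt{|I|}+r\big]\le e^{-2r^2/|I|}.$$
In particular, on a cell each of these two quantities exceeds $\eta\epsilon$ with probability at most $e^{-\eta^2\sqrt\Lambda/2}$.

(d) If $\mathbf K$ is the unconditional covariance matrix of $W$ at the $n$ points, then
$$\ln\det(\mathbf I+\sigma^{-2}\mathbf K)\le\sqrt{|I|(1+n/\sigma^2)}+\ln(1+n/\sigma^2).$$

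Let $\mathcal G$ be generated by the grid values of $W$ and the observations of Stages 1 and 2. These stages query only grid points, so given $\mathcal G$ the cells carry independent Brownian bridges. Let $M_G$ be the maximum of $W$ on the grid, and put $g_I=\epsilon+M_G-m_I$.

Let $\mathcal M$ be the event that all of the following hold:

- There is no abort.
- At each level $h$, all estimation errors and all overshoots in $\mathcal I_h$ are at most $\beta_h$.
- All later measurements have their stated accuracy.
- The $\lceil\Lambda\rceil$ pieces of every cell in $\mathcal K$ have overshoot at most $\eta\epsilon$.

**Lemma 3.** We have $\mathbb P[\mathcal M^c]\le e^{-2\Lambda/3}$. On $\mathcal M$:

(a) $|\mathcal I_{h+1}|\le2N_h(6\beta_h)$, and the cells of $\mathcal K$ are near and cover $x^*$.

(b) For $I\in\mathcal K$, both endpoint errors after Stage 2 are at most $2\eta g_I$, and $|\hat g_I-g_I|\le3\eta g_I$.

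(c) High cells have $m_I\ge M_G-2\epsilon/\eta^2$, and $W_{\hat x}\ge M_G-2\eta\epsilon$.

**Lemma 4.** On $\mathcal M$, the number of flagged cells is at most a sparse count $J_2$. Moreover,
$$\mathbb P[\Delta_{\hat x}>\epsilon]\le e^{-2\Lambda/3}+\Lambda^3\,\mathbb Ee^{-(1-35\eta)\hat L}.$$

*Proof.* Let $\mu_I$ be the posterior mean computed with the true endpoint values. By linearity, $\hat\mu_I-\mu_I$ is the unique minimizer of $\int f'^2+\sigma^{-2}\sum_if(x_i)^2$ whose boundary values are the endpoint errors. Truncating $f$ at plus or minus the larger absolute error does not increase this functional. Hence $|\hat\mu_I-\mu_I|\le2\eta g_I$ on $\mathcal M$. By Lemma 3(b), on $\mathcal M$,
$$I\text{ flagged}\ \Rightarrow\ \max\mu_I>m_I+\eta\epsilon,\qquad I\text{ unflagged}\ \Rightarrow\ \max\mu_I\le m_I+11\eta g_I.$$
The first claim now follows from Lemma 2(c) and (∗), conditionally on $\mathcal G$.

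On $\mathcal M$, if $x^*$ lies in a flagged cell, Stage 4 ensures $\Delta_{\hat x}\le3\eta\epsilon$. Suppose instead that $x^*$ lies in an unflagged $I\in\mathcal K$ and $\Delta_{\hat x}>\epsilon$. By Lemma 3(c), $M>m_I+(1-2\eta)g_I$, so
$$\max_I(W-\mu_I)>(1-13\eta)g_I\ge(1-16\eta)\hat g_I.$$
Lemma 2(b) gives $\bar v\le(1+\eta)\hat g_I^2/(2\hat L)$. By Lemma 2(c) with $r=(1-17\eta)\hat g_I$, the left side exceeds $(1-16\eta)\hat g_I$ with probability at most $e^{-(1-35\eta)\hat L}$ given $\mathcal G$. Sum over the at most $\Lambda^3$ cells of $\mathcal K$. ∎

Let $\tau_0$ be $|\mathcal K|$ plus the number of queries in Stages 1 and 2. On $\mathcal M$,
$$\tau\le\tau_0+\sigma^2\hat L^2\hat H+CJ_2\Lambda^2(\eta\epsilon)^{-2}.\tag2$$
Let $\mathcal B$ be the event that every cell in $\mathcal K$ has overshoot at most $\eta\epsilon$. By A1, $\mathbb P[\mathcal B^c\mid\mathcal G]\le e^{-\Lambda^{1/3}}$. In particular,
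$$\mathbb EZ\le2\,\mathbb E[Z\mathbf 1_{\mathcal B}]\quad\text{for every }\mathcal G\text{-measurable }Z\ge0.\tag3$$

**Lemma 5.** There is a random variable $X$ with $\|X\|_{\exp}\le C\eta^2\Lambda^2\epsilon^{-2}$ such that, on $\mathcal M\cap\mathcal B$,
$$\tau_0\le X,\qquad\epsilon^2\hat H\le(1+C\eta)\epsilon^2H_\epsilon+J_1/\sqrt\Lambda.$$

*Proof.* On this event $M\le M_G+\eta\epsilon$. If $I\in\mathcal K$ is not rough, then $\epsilon+\Delta_x\le g_I+2\eta\epsilon\le(1+C\eta)\hat g_I$ throughout $I$. A rough cell contributes at most $\ell/\epsilon^2\le\Lambda^{-1/2}$ to $\epsilon^2\hat H$. This proves the second bound.

High cells contain a $3\epsilon/\eta^2$-optimal point, so we may take
$$X=C\Big(1+\sum_{h<\bar h}2^hN_h(6\beta_h)+\frac{\eta^2\Lambda}{\epsilon^2}N+\frac{\Lambda}{\eta^2\epsilon^2}N_{\bar h}(3\epsilon/\eta^2)\Big).$$
By Lemma 1, the three random terms have norms at most $C\epsilon^{-2}$ times $\Lambda^{3/2}$, $\eta^2\Lambda^2$ and $\eta^{-6}\Lambda^{3/2}$ respectively. ∎

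### C. Completion of the Proof of Theorem 1

*(a)* Take $\Lambda=2L$ and $\hat L=L/(1-36\eta)$. By Lemma 4, the error probability is at most $\delta^{4/3}+\Lambda^3\delta^{1+\eta}\le\delta$.

Outside an event of probability at most $4e^{-\Lambda^{1/3}}$, both $\mathcal M$ and $\mathcal B$ hold and $J_1=J_2=0$. Then (2) and Lemma 5 give
$$\tau\le X+(1+C\eta)\sigma^2L^2H_\epsilon.$$
All moments of $\epsilon^2X/L^2$ tend to zero. On the exceptional event, the abort rule guarantees $\tau\le C\Lambda^6\epsilon^{-2}$. Both claims now follow from the remark after Proposition 1.

*(b)* Take $\Lambda=10\lambda^{2/3}$ and $\hat L=\sqrt{(1-2\eta)T/(\sigma^2\hat H)}$, with $\hat L=\infty$ after an abort. If the budget runs out, return $0$. It suffices to bound the probabilities that the uninterrupted algorithm overruns or errs.

Since $T=c\Lambda^3\epsilon^{-2}$, inequalities (2) and (3) and Lemma 5 give
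$$\mathbb P[\tau>T]\le3\mathbb P[\mathcal M^c]+2\mathbb P[X>\eta T]+\mathbb P[J_2>c\eta^3\Lambda]\le Ce^{-2\Lambda/3}.$$

Put $U=\epsilon^2\hat H$ and $\lambda'=(1-37\eta)\lambda$, and fix $0<\theta<\pi^2/2$. By the AM–GM inequality,
$$(1-35\eta)\hat L\ge\frac{\lambda'}{\sqrt U}\ge\tfrac32(2\theta\lambda'^2)^{1/3}-\theta U.$$
Hence, by (3) and Lemma 5,
$$\mathbb Ee^{-(1-35\eta)\hat L}\le2\mathbb P[\mathcal M^c]+2e^{-\frac32(2\theta\lambda'^2)^{1/3}}\,\mathbb Ee^{\theta(1+C\eta)\epsilon^2H_\epsilon+\theta J_1/\sqrt\Lambda}.$$
The last expectation stays bounded, by Hölder's inequality, Proposition 1(b) and (1). Since $2\Lambda/3>\frac32(\pi\lambda)^{2/3}$, the claim follows from Lemma 4 on letting $\theta\uparrow\pi^2/2$. ∎

## IV. Lower Bounds

**Theorem 2.** (a) At fixed confidence, every family of $(\epsilon,\delta)$-correct algorithms satisfies, for all $\gamma>0$,
$$\mathbb P[\tau<(1-\gamma)\sigma^2L^2H_\epsilon]\to0.$$
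(b) At fixed budget, every family of algorithms satisfies
$$\mathbb P[\Delta_{\hat x}>\epsilon]\ge\exp\big(-(\tfrac32+o(1))(\pi\lambda)^{2/3}\big).$$

Theorems 1(a) and 2(a), together with Proposition 1(a,b) and A4, give the following. Here $\xi(s)=\frac12s(s-1)\pi^{-s/2}\Gamma(s/2)\zeta(s)$.

**Corollary 1.** Let $\epsilon,\delta\to0$ in any way. For Algorithm 1, $\epsilon^2\tau/(\sigma^2L^2)$ converges in law to $S$. For every $s>0$, the infimum over $(\epsilon,\delta)$-correct algorithms satisfies
$$\inf\mathbb E\tau^s\sim2\xi(2s)\Big(\frac{2\sigma^2L^2}{\pi\epsilon^2}\Big)^s.$$
In particular, $\inf\mathbb E\tau\sim\frac23\sigma^2L^2/\epsilon^2$.

The exponent $3/8$ in the range of $\lambda$ cannot be increased. Querying each point of a uniform grid of size $\lfloor\sqrt T\rfloor$ equally often gives error probability at most $C\sqrt Te^{-c\lambda^2/\sqrt T}$, by A1 and a union bound. This is below the bound in (b) once $\lambda\gg T^{3/8}$.

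### A. Reduction to Independent Brownian Bridges

As in [1], we reveal side information. Let $\mathcal F$ be generated by the seed, the observations up to $\tau$, the grid values of $W$, and the whole path on one cell containing $\hat x$.

The likelihood of the observations depends on $W$ only through $\prod_t\exp(-(y_t-W_{x_t})^2/(2\sigma^2))$. Hence, given $\mathcal F$, the paths on the other cells are independent. Each has the Gaussian posterior of Lemma 2 for the design that fell in it.

Write $\mu$ and $v$ for the conditional mean and variance, and $Q$ for the standard normal tail. Put $p=\mathbb P[\Delta_{\hat x}>\epsilon\mid\mathcal F]$.

### B. An Auxiliary Lemma

**Lemma 6.** There is a sparse count $J_3$ such that, on $\{p\le Q(\sqrt\Lambda),\ N\le\Lambda^3\}$,
$$\tau\ge(1-14\eta)\frac{\sigma^2\Lambda^2}{4\epsilon^2}\Big(\epsilon^2H_{\epsilon,1/\eta}-\frac{1+J_1+J_3}{\sqrt\Lambda}\Big).\tag4$$

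*Proof.* Let $\mathcal R$ consist of the $\lfloor\Lambda^3\rfloor$ cells with the largest $m_I$, with ties broken by position, or of all cells if there are fewer. Let $J_3$ count the cells of $\mathcal R$ with $\max_I(W-\mu)>\eta\epsilon$. Since $\mathcal R$ is $\mathcal F$-measurable, $J_3$ is sparse by Lemma 2(c) and (∗).

The inequality $W_x>W_{\hat x}+\epsilon$ at any one point is an error. So $p\le Q(\sqrt\Lambda)$ forces, wherever $v(x)>0$,
$$\sqrt{\Lambda v(x)}\le\epsilon+W_{\hat x}-\mu(x)\le\epsilon+\Delta_x+(W_x-\mu(x)).\tag5$$

Take a cell $I$ that contains an $\epsilon/\eta$-optimal point and is neither revealed, rough, nor counted in $J_3$. Then $m_I\ge M-6\beta$. Every cell with this last property is near, so $N\le\Lambda^3$ implies $I\in\mathcal R$.

Put $g=\epsilon+\min_I\Delta\le2\epsilon/\eta$. By (5), the largest variance on $I$ satisfies $\bar v\le(1+2\eta)^2g^2/\Lambda\le\eta\ell$. By Lemma 2(a), the number of queries inside $I$ is at least
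$$(1-14\eta)\frac{\sigma^2\Lambda^2\ell}{4g^4}\ge(1-14\eta)\frac{\sigma^2\Lambda^2}4\int_I\frac{dx}{(\epsilon+\Delta_x)^4}.$$
Sum over these cells. Each excluded cell contributes at most $\Lambda^{-1/2}$ to $\epsilon^2H_{\epsilon,1/\eta}$. ∎

### C. Completion of the Proof of Theorem 2

*(a)* Define $\Lambda$ by $Q(\sqrt\Lambda)=L\delta$, so that $\Lambda\sim2L$. Since $\mathbb Ep\le\delta$, we have $p\le Q(\sqrt\Lambda)$ with probability at least $1-1/L$. With probability tending to one, also $N\le\Lambda^3$ and $J_1=J_3=0$. By Proposition 1(d) and the remark after it, the last factor in (4) divided by $\epsilon^2H_\epsilon$ tends to $1$ in probability. This proves (a).

*(b)* Fix $\gamma,K>0$, and set
$$u=(\lambda/\pi^2)^{2/3},\qquad\Lambda=2(1+\gamma)\lambda/\sqrt u=2(1+\gamma)(\pi\lambda)^{2/3}.$$
Let $\mathcal T=\{\epsilon^2H_{\epsilon,K}>u,\ N\le\Lambda^3,\ J_1+J_3\le2\Lambda\}$. On $\mathcal T$, the right side of (4) is at least $(1-o(1))(1+\gamma)^2T>T$. Therefore $p>Q(\sqrt\Lambda)$ on $\mathcal T$.

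The condition $\lambda=o(T^{3/8})$ says that $u\epsilon^2\to0$, so Proposition 1(c) applies. The other two conditions in $\mathcal T$ fail with probability at most $4e^{-\Lambda^{4/3}}$, which is negligible because $u\asymp\Lambda$. Since $\pi^2u=(\pi\lambda)^{2/3}$,
$$\mathbb Ep\ge Q(\sqrt\Lambda)\,\mathbb P[\mathcal T]\ge\exp\Big(-\big(1+\gamma+\tfrac12(1+1/K)^2+o(1)\big)(\pi\lambda)^{2/3}\Big).$$
Let $\gamma\to0$ and $K\to\infty$. ∎

## V. Optimality of Kushner's Rule

Fix $\epsilon\in(0,1]$. Let $\mu_t,v_t$ be the posterior mean and variance after $t$ rounds, and put
$$g_t(x)=\epsilon+\max\mu_t-\mu_t(x),\qquad L_t=\min_x\frac{g_t(x)^2}{2v_t(x)}.$$
Kushner's rule takes $x_{t+1}$ to attain this minimum. Equivalently, it maximizes the posterior probability that $W_x>\max\mu_t+\epsilon$.

We add a recommendation and a stopping rule. Whenever $t$ is a power of two, reset $\hat x$ to a maximizer of $\mu_t$ and query it $\lceil t^{3/4}\rceil$ extra times. The sampling rule ignores these extra observations. As in [15], stop when the probability of $\Delta_{\hat x}>\epsilon$ given all observations is at most $\delta$.

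**Theorem 3.** This procedure is $(\epsilon,\delta)$-correct. Almost surely:

- the empirical distribution of $x_1,\dots,x_t$ converges weakly to the law with density $(\epsilon+\Delta_x)^{-4}/H_\epsilon$;
- $t/L_t^2\to\sigma^2H_\epsilon$;
- $\limsup_{\delta\to0}\tau/L^2\le\sigma^2H_\epsilon$.

*Proof.* **Consistency.** Let $t_1<t_2<\cdots$ be the rounds in which an interval $I$ is queried. Ignoring observations outside $I$ only increases variances. So the chain rule for information gain [17] and Lemma 2(d) give
$$\sum_{j\le n}\ln\big(1+\sigma^{-2}v_{t_j-1}(x_{t_j})\big)\le(1+o(1))\sqrt{|I|n}/\sigma.\tag6$$
By Doob's inequality, $\sup_t\|\mu_t\|_\infty$ is integrable. Hence $v_t(x_{t+1})$ is at least a random positive constant times $\max v_t$. Then (6) with $I=[0,1]$ forces $\max v_t\to0$. Thus $\mathbb E(W_x-\mu_t(x))^2\to0$, and the $C[0,1]$-valued martingale $\mu_t$ converges uniformly to $W$ almost surely. In particular $g_t\to\epsilon+\Delta$ uniformly.

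**Allocation.** Fix a small $\gamma>0$. Partition $[0,1]$ into finitely many intervals $I$ with constants $G_I$ such that $|g_t/G_I-1|\le\gamma$ on $I$ for all large $t$.

Put $\bar v_j=\sup_Iv_{t_j-1}$, which is nonincreasing in $j$. Revealing the endpoints of $I$ only reduces variances. So Lemma 2(a) shows that $I$ is queried infinitely often and that
$$\bar v_j\ge(1-o(1))\tfrac\sigma2\sqrt{|I|/j}.\tag7$$
For large $j$, the rule ensures $v_{t_j-1}(x_{t_j})\ge(1-4\gamma)\bar v_j$. Hence (6) gives $\sum_{j\le n}\bar v_j\le(1+O(\gamma))\sigma\sqrt{|I|n}$ for large $n$. Subtracting (7) for $j\le(1-\sqrt\gamma)n$ and using monotonicity,
$$\sqrt\gamma\,n\bar v_n\le\big(\tfrac12\sqrt\gamma+O(\gamma)\big)\sigma\sqrt{|I|n}.$$
Thus $\bar v_n=(1+O(\sqrt\gamma))\frac\sigma2\sqrt{|I|/n}$.

Now let $n$ be the number of queries in $I$ up to a large round $t$. Variances decrease, so $L_{t_n-1}\le(1+O(\gamma))L_t$. Also,
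$$\bar v_{n+1}\le\frac{(1+\gamma)^2G_I^2}{2L_t},\qquad\bar v_n\ge\frac{(1-\gamma)^2G_I^2}{2L_{t_n-1}}.$$
Hence $n=(1+O(\sqrt\gamma))\sigma^2L_t^2|I|G_I^{-4}$. Summing over $I$, and letting $\gamma$ and the mesh tend to zero, proves the first two limits.

**Stopping.** Let $\mu_t'$ be the posterior mean given all observations, and put $Z=W-\mu'_t$ and $g_t'(x)=\epsilon+\mu'_t(\hat x)-\mu'_t(x)$. As above, $\|Z\|_\infty\to0$ with an integrable dominating variable. By dominated convergence for conditional expectations (Hunt's lemma), its posterior mean also tends to zero almost surely. Moreover $W_{\hat x}\to M$, so $g'_t/g_t\to1$ uniformly.

For large $t$, an error means that the centered Gaussian process $(Z_x-Z_{\hat x})/g'_t(x)$ exceeds $1$ somewhere. Since $L_t\asymp\sqrt t$, its posterior standard deviation is at most
$$\frac{\sqrt{v_t(x)}+Ct^{-3/8}}{g'_t(x)}\le\frac{1+o(1)}{\sqrt{2L_t}}.$$
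By A2, the posterior error probability is at most $e^{-(1-o(1))L_t}$. The extra queries number $O(t^{3/4})$, so the bound on $\tau$ follows. Averaging the stopping condition gives correctness. ∎

## VI. Conclusion

The integral $H_\epsilon$ determines the cost of optimizing a noisy BM with high confidence. Its typical values give the fixed-confidence complexity. Its exponential tail gives the fixed-budget error, where one third of the exponent $\frac32(\pi\lambda)^{2/3}$ pays for a path that lingers near its maximum and two thirds pay for a hidden spike.

Our results are asymptotic and concern simple regret. The corresponding tail constant for cumulative regret remains open.

## VII. Proofs of Auxiliary Lemmas

### A. Proof of Lemma 1 (Counting Near-Optimal Intervals)

Rescale so that the intervals have unit length and $y\ge1$. A choice of $k$ intervals is described by the integer lengths $t_0,\dots,t_k\ge0$ of the stretches before, between and after them.

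Let $\omega_i$ be the oscillation on the $i$th chosen interval, and put $y_i=y(1+\omega_i)$. If that interval contains a $y$-optimal point, both of its ends are $y_i$-optimal. Condition on the increments inside the chosen intervals. The increments on the stretches remain independent BMs, and they must satisfy the following.

- The first stretch, read backwards, stays below $y_1$. By A1 this has probability at most $2y_1/\sqrt{t_0+1}$. The last stretch similarly contributes $2y_k/\sqrt{t_k+1}$.
- The $i$th middle stretch stays below $Y_i=\max(y_i,y_{i+1})$ and ends above $-Y_i$. For $t_i\ge1$, with $\varphi$ the $\mathcal N(0,t_i)$ density, reflection gives the probability $\int_{-Y_i}^{Y_i}(\varphi(r)-\varphi(2Y_i-r))\,dr\le CY_i^3t_i^{-3/2}$.

For fixed middle lengths, $t_0+t_k$ is fixed, and the sum of $((t_0+1)(t_k+1))^{-1/2}$ is at most $C$. Also $\sum_{t\ge0}\min(1,CY^3t^{-3/2})\le CY^2$ for $Y\ge1$. The $\omega_i$ are i.i.d. with Gaussian tails, and their law does not depend on the positions. Therefore
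$$\mathbb E\binom{N_h(y,s)}k\le C^ky^{2k}\big(\mathbb E[(1+\omega_1)^4\mathbf 1\{\omega_1\ge s\}]\big)^k\le(Cy^2e^{-cs^2})^k.$$
The binomial theorem now gives $\mathbb E(1+r)^{N_h(y)}\le2$ for $r=1/(2Cy^2)$, which proves the norm bound. ∎

### B. Proof of Lemma 2 (Posterior Variance)

Take $I=[0,l]$. Let $\phi(x)$ be the inverse variance of $W_x$ given the left endpoint and the observations to the left of $x$. Let $\tilde\phi$ be its mirror image, defined for a BM run backwards from the right endpoint.

By the Markov property, the posterior variance satisfies $1/v=\phi+\tilde\phi$ away from the design points. Between design points $\phi'=-\phi^2$, and each observation raises $\phi$ by $\sigma^{-2}$. These are the usual Kalman smoothing equations.

(a) The function $\phi(x)-1/x$ is initially zero, is nonnegative, and does not increase between design points. So $\phi(r)$ is at most $1/r$ plus the jumps up to $r$. Integrating $\phi'=-\phi^2$ gives $\int_r^l\phi^2\le1/r+n/\sigma^2$, and symmetrically for $\tilde\phi$. Hence
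$$\frac{l-2r}{\bar v^2}\le\int_r^{l-r}(\phi+\tilde\phi)^2\le4\Big(\frac1r+\frac n{\sigma^2}\Big).$$
Take $r=\bar v$.

(b) Just after successive observations, $1/\phi$ evolves from $0$ by the increasing map $P\mapsto(1/(P+d)+\sigma^{-2})^{-1}$. This map preserves $[0,\sigma\sqrt d]$. So $1/\phi\le\sigma\sqrt d+d$ everywhere, and likewise for $\tilde\phi$.

(c) Let $f\le m_I$ be the linear interpolant of the endpoint values. The bridge $W-f$ is the sum of the independent centered Gaussian processes $W-\mu$ and $\mu-f$. Each therefore has variance at most $l/4$. By Jensen's inequality and A1, each has expected maximum at most $\sqrt l$. Apply A2.

(d) Raising the prior variance at the left end of $I$ to $1$ only increases the determinant, so start the filter from $\phi(0)=1$. Then both $\phi$ and $\int_0^l\phi^2$ are at most $1+n/\sigma^2$. Processing the observations from left to right shows that the log-determinant is the total jump of $\ln\phi$. This equals $\ln\phi(l+)+\int_0^l\phi$. Apply the Cauchy–Schwarz inequality. ∎

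### C. Proof of Lemma 3 (The Event $\mathcal M$)

Suppose nothing has failed through level $h$, and let $\bar y$ be the largest average at that level. On a discarded interval, $W<\bar y-\beta_h\le M_G$. So $x^*$ and the grid maximizer both survive. It follows that $\bar y\ge M-2\beta_h$, and that every kept interval has a $6\beta_h$-optimal endpoint. This proves (a).

By Lemma 1, the first failure is an abort at level $h+1$ with probability at most $2e^{-c\Lambda_h^2}$. The family $\mathcal I_h$ depends only on earlier noise and on the values of $W$ on $2^{-h}\mathbb Z$. So by A1, the other failures at level $h$ have probability at most $5\Lambda_h^3e^{-\Lambda_h}$. There are at most $C\Lambda^4$ later measurements and pieces, and each fails with probability at most $2e^{-\Lambda}$. The total is at most $C\Lambda^4e^{-\Lambda}\le e^{-2\Lambda/3}$.

On $\mathcal M$, the largest initial estimate in Stage 2 is within $\epsilon/\eta$ of $M_G$. So the grid maximizer is a candidate, which gives $|\hat M-M_G|\le\eta\epsilon$ and (c).

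A high cell has endpoint errors at most $\eta\epsilon\le\eta g_I$. Any other cell of $\mathcal K$ has $g_I\ge\epsilon/(2\eta^2)$, so its errors are at most $\epsilon/\eta\le2\eta g_I$. This proves (b). ∎

### D. Proof of Proposition 1 (The Law of $H_\epsilon$)

For a nonnegative path $Y$, put $A_t(Y)=\int_0^t(1+Y_s)^{-4}ds$. Let $R,R'$ be independent three-dimensional Bessel processes started at $0$. We use a time change of the kind studied in [18]. For $f(y)=y/(1+y)$, Itô's formula gives
$$df(R)=f'(R)\,dB+\frac{f'(R)^2}{f(R)}\,dt,\qquad f'(y)^2=(1+y)^{-4}.$$
Thus $f(R)$ is a three-dimensional Bessel process run with the clock $A(R)$. If $\kappa$ is the time at which $R$ hits $K$, it follows that
$$A_\infty(R)\overset d=\Sigma,\qquad A_\kappa(R)\overset d=(1+1/K)^{-2}\Sigma.\tag8$$

Rescale the domain to $[0,D]$ with $D=\epsilon^{-2}$, and divide heights by $\epsilon$. Let $Y,Y'$ be the gap read leftwards and rightwards from $x^*$. Then $\epsilon^2H_\epsilon=V+V'$, where $V=A_{x^*}(Y)$ and $V'=A_{D-x^*}(Y')$.

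Let $\rho,\rho'$ be stopping times on path space, possibly infinite. By A3 and the strong Markov property,
$$\mathbb P[\rho(Y)<x^*,\ \rho'(Y')<D-x^*]=\mathbb E[w\,\mathbf 1\{D'>0\}],\tag9$$
where $D'=D-\rho(R)-\rho'(R')$ and
$$w=\frac12\int_0^{D'}q(R_\rho,s)\,q(R'_{\rho'},D'-s)\,ds,\qquad q(y,s)=\mathbb E_y[1/R_s].$$
By A3, $e^{-y^2/(2s)}\le q(y,s)\sqrt{\pi s/2}\le1$. Hence $w\le1$, and $w\to1$ uniformly as $(R_\rho^2+R_{\rho'}'^2)/D'\to0$.

Take $\rho,\rho'$ to be the times at which $A$ reaches $a,b\ge0$. Then (8) and (9) give
$$\mathbb P[V>a,\ V'>b]\le\mathbb P[\Sigma>a]\,\mathbb P[\Sigma>b],$$
with equality in the limit $D\to\infty$. The limit proves (a). The inequality proves (b), on writing $e^{\theta V}=1+\int_0^\infty\theta e^{\theta a}\mathbf 1\{V>a\}\,da$ and likewise for $V'$.

For (c), take $\rho'=0$. Take $\rho=\kappa$ if $A_\kappa>u$ and $\kappa\le D/2$, and $\rho=\infty$ otherwise. By (8), (9) and A4,
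$$\mathbb P[\epsilon^2H_{\epsilon,K}>u]\ge(1-o(1))\Big(e^{-\frac{\pi^2}2(1+1/K)^2u}-2e^{-\pi^2D/(4K^2)}\Big).$$
The second term is negligible because $u=o(D)$.

For (d), return to $[0,1]$. Applying A1 on both sides of $x$ gives $\mathbb P[\Delta_x\le y]\le2y^2/(\pi\sqrt{x(1-x)})$, which integrates to $2y^2$. Therefore
$$\mathbb E[H_\epsilon-H_{\epsilon,K}]\le\int_{K\epsilon}^\infty4y^{-5}\cdot2y^2\,dy=4(K\epsilon)^{-2}.\qquad∎$$

## Appendix: Results Concerning Brownian Motion

**A1** [19]. The maximum of a BM on $[0,t]$ has the law of $|\mathcal N(0,t)|$. Given the endpoint values, the overshoot on $I$ exceeds $r$ with probability at most $e^{-2r^2/|I|}$.

**A2** (Borell–TIS [20]). A continuous centered Gaussian process $Z$ on a compact interval, with variances at most $v$, satisfies $\mathbb P[\max Z>\mathbb E\max Z+r]\le e^{-r^2/(2v)}$ for $r\ge0$.

**A3** (the arcsine law, Denisov [21] and Imhof [22]). For a BM on $[0,D]$, with $Y,Y',R,R'$ as in Section VII-D and nonnegative functionals $F,F'$,
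$$\mathbb E[F(Y)F'(Y')]=\frac12\int_0^D\mathbb E\Big[\frac{F(R_{[0,s]})}{R_s}\Big]\,\mathbb E\Big[\frac{F'(R'_{[0,D-s]})}{R'_{D-s}}\Big]ds.$$
Also $\mathbb E_y[1/R_s]=\mathbb P[|\mathcal N(0,s)|\le y]/y$, extended by continuity to $y=0$.

**A4** (Biane, Pitman and Yor [23]). For $u\ge0$ and $s>0$,
$$e^{-\pi^2u/2}\le\mathbb P[\Sigma>u]\le2e^{-\pi^2u/2},\qquad\mathbb ES^s=2(2/\pi)^s\xi(2s).$$
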